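# Using the Likelihood Ratio to Test Multi-way Associations: Conjunctive Queries Are Off by at Most One Document

Claude

*Autonomous unpublished manuscript*

*Testing a multi-word query does not require summing its exact null distribution. Suppose the words have independent, uniformly random postings of given sizes, and count the documents that contain them all. We prove that the one-sided p-value of the likelihood ratio ($G^2$) test lies between the exact probabilities of exceeding this count and of reaching it. The two tests therefore have critical counts at most one document apart, for any number of words, any document frequencies, any collection size and any significance level. The same holds for sample tables built from sketches.*

*For other queries, shape matters. If an AND/OR/NOT query uses each word once and has $g$ innermost groups of words, then at levels below $1/2$ the critical counts differ by at most $g+1$. For some such queries they differ by at least $g/2$.*

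## 1 Introduction

Word associations are commonly screened with the $G^2$ test (Dunning, 1993). Since very many candidates are screened, significance levels are tiny, and expected counts are often below one. Large-sample theory guarantees little in this regime. Yet Li and Church (2005, Figure 37) found that $G^2$ and Fisher's exact test have very similar critical counts for word pairs, even at level $10^{-10}$.

Li and Church go on to estimate multi-way associations, but do not test them. This suggests a question. *For a query with $m$ words, by how many documents can the critical count of $G^2$ differ from the exact one?*

One might expect the answer to grow with $m$, since each word adds a nuisance parameter and each join could add an error. We show that for conjunctions the answer is one document for every $m$. For some other Boolean queries, the errors do accumulate.

### 1.1 An Application: A Four-word Query

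Take the query "Governor, Schwarzenegger, Terminator, Austria" with the document frequencies reported by Li and Church, in a collection of $5\times10^9$ documents. Independence predicts $0.369$ hits.

**Table 1**
The signed root $G$ and its p-value, rounded from (5) and (6). By Theorem 1, the exact p-value of a count $a$ lies between the entries for $a$ and $a-1$.

| Count $a$ | $G(a)$ | $\Phi(-G(a))$ |
|---|---|---|
| 4 | 3.44 | $3.0\times10^{-4}$ |
| 5 | 4.10 | $2.1\times10^{-5}$ |
| 9 | 6.34 | $1.1\times10^{-10}$ |
| 10 | 6.84 | $4.1\times10^{-12}$ |

At level $10^{-10}$ the $G^2$ test asks for 10 hits, so the exact test asks for 10 or 11. A normal approximation to the count would accept 5 hits, whose exact p-value exceeds $10^{-5}$.

### 1.2 Queries and Test Statistics

There are $D$ documents. Under the null hypothesis, the postings $P_1,\dots,P_m$ are independent, uniformly random subsets of sizes $f_1,\dots,f_m$. Let $X$ be the number of documents satisfying a Boolean query, and let $\mu=\mathrm E X$.

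A *table* is a nonnegative real vector $(x_v)$, indexed by $v\in\{0,1\}^m$, with total $D$ and margins $f_i$. Let $(e_v)$ be the independence table. Define

$$I(a)=\min\Big\{\sum_v x_v\log\frac{x_v}{e_v}:\ \sum_{v\text{ satisfies the query}}x_v=a\Big\},\qquad G(a)=\operatorname{sign}(a-\mu)\sqrt{2I(a)},\tag{1}$$

with $I(a)=\infty$ if no table qualifies. The function $I$ is convex and vanishes at $\mu$. The statistic $G^2=2I$ is the likelihood ratio statistic for independence against the log-linear model with one extra parameter for the query. For a two-word conjunction, $I$ is the usual log likelihood ratio, written $\mathrm{LLR}(a;f_1,f_2)$.

Let $\Phi$ be the standard normal distribution function. We compare the tests at the same one-sided level $\alpha$, through their critical counts

$$a_{\rm ex}=\min\{a\in\mathbb Z: P(X\ge a)\le\alpha\},\qquad a_G=\min\{a\in\mathbb Z:\Phi(-G(a))\le\alpha\}.\tag{2}$$

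## 2 The Zubkov–Serov Inequality

Building on Alfers and Dinges (1984), Zubkov and Serov (2013) proved that the Gaussian tail of the signed likelihood root lies between consecutive binomial tails. Harremoës and Tusnády (2012) proved the Poisson version. Harremoës (2014) conjectured the corresponding strict inequalities for $2\times2$ tables, checked them for $D\le200$, and suggested an approach through Bernoulli sums. For $m=2$, our Theorem 1 is the non-strict form of his statement. Our subject is what happens as words are added.

The exact law of a multi-way intersection is known (Kalinka, 2013; Wang et al., 2015; Mathews et al., 2021). Saddlepoint methods give asymptotic approximations to conditional tails (Lugannani and Rice, 1980; Skovgaard, 1987). We know of no earlier finite-sample comparison with $G^2$ that is uniform in $m$.

Several of our tools are borrowed. The change of variable in Section 5 is the classical saddlepoint one, and the polar form of the Gaussian tail is in Craig (1991). The Bernoulli structure of intersection counts goes back to Vatutin and Mikhailov (1982). Section 7.2 is in the spirit of the capacity bounds of Gurvits (2008).

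## 3 Generalizing the Inequality, from Word Pairs to Queries

**Theorem 1.** *Let the query be a conjunction, or a disjunction, of any number of distinct words, some possibly negated. For all $D$, all $f_1,\dots,f_m$ and every integer $a$,*

$$P(X>a)\le\Phi(-G(a))\le P(X\ge a).\tag{3}$$

*Hence $a_G\le a_{\rm ex}\le a_G+1$ for every $\alpha\in(0,1)$.*

A query is *read-once* if it is built from AND, OR and NOT and uses each word once. Push the negations down to the words, and merge adjacent equal operators. A *group* is then an operator whose operands are all words or negated words. For example, ((A OR B) AND C) OR E has one group, and (A AND B) OR (C AND E) has two.

**Theorem 2.** *For a read-once query with $g$ groups and every integer $a\ge\mu$,*

$$P(X>a+g)\le\Phi(-G(a))\le P(X\ge a).\tag{4}$$

*Moreover, $a_G\le a_{\rm ex}\le a_G+g+1$ for every $\alpha\in(0,1/2)$.*

**Theorem 3.** *For every $g\ge1$, there are a read-once query with $g$ groups, a collection size, document frequencies and a level $\alpha<1/2$ for which $a_{\rm ex}-a_G\ge\lceil g/2\rceil$.*

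For a conjunction, $G$ can be computed without the $2^m$ cells. When $a$ is strictly between its extreme values, there is a unique $r<a$ with

$$(a-r)(D-r)^{m-1}=\prod_i(f_i-r),\tag{5}$$

and then

$$I(a)=\sum_i f_i\log\Big(1-\frac r{f_i}\Big)-a\log\Big(1-\frac ra\Big)-(m-1)D\log\Big(1-\frac rD\Big).\tag{6}$$

Theorem 1 also gives a test that uses only sketches. Keep the $k_i$ smallest IDs of $P_i$, where $1\le k_i\le f_i$, and let $D_s$ be the smallest of the $m$ last retained IDs. The sketches determine the full table of documents $1,\dots,D_s-1$. Let $a_s$ be the count of a conjunction in this table, and compute $G_s$ from this table's own total and margins.

**Corollary.** *Rejecting when $D_s>1$ and $\Phi(-G_s(a_s-1))\le\alpha$ has null probability at most $\alpha$, for all fixed sketch sizes.*

Indeed, the event $D_s=t$ depends only on how many IDs of each $P_i$ lie below $t$, and on which $P_i$ contain $t$. Given these data, the postings below $t$ are independent uniform subsets. By (3), $\Phi(-G_s(a_s-1))$ is at least the exact conditional p-value.

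Section 4 derives formulas for the two tests, and Section 5 develops a way to compare them. Section 6 proves Theorem 1, taking one case from Theorem 2. Section 7, which does not use Section 6, proves Theorems 2 and 3.

## 4 Computing the Two Tests

Negating a word replaces $f_i$ by $D-f_i$, and (3) is unchanged when $X$ is replaced by $D-X$. So Theorem 1 reduces to plain conjunctions. Words with $f_i=D$ can be dropped, and (3) is trivial when $X$ is constant.

In Sections 4 and 6 we therefore assume $m\ge2$ and $1\le f_1\le\dots\le f_m<D$. Write

$$f=f_1,\qquad d=a+(m-1)D-\sum_i f_i.$$

The possible counts are those with $0\le a\le f$ and $d\ge0$. For other $a$, (3) is trivial.

### 4.1 The Exact Test

For $1\le a\le f$, put

$$Z(r)=\prod_{i=2}^m\prod_{j=f_i+1}^D\Big(1-\frac rj\Big),\qquad M_a(r)=Z(r)\prod_{j=a}^f\Big(1-\frac rj\Big)^{-1}.$$

The polynomial $Z$ has degree $f-a+d$. For an integer $0\le j\le f$, the value $Z(j)$ is the probability that $j$ given documents lie in all of $P_2,\dots,P_m$. Inclusion–exclusion gives

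$$P(X\ge a)=\sum_{j=a}^f(-1)^{j-a}\binom{j-1}{a-1}\binom fj Z(j).$$

The $j$th term is minus the residue of $M_a(r)/r$ at $j$. Thus

$$P(X\ge a)=S[M_a],\qquad S[N]:=\frac1{2\pi i}\oint N(r)\frac{dr}r,\tag{7}$$

where the contour runs clockwise around the singularities of $N$ and leaves $0$ outside.

### 4.2 The $G^2$ Test

Suppose $0\le a<f$ and $d>0$. For $r<a$, let

$$\Lambda(r)=\int_a^f\log\Big(1-\frac r\rho\Big)d\rho-\sum_{i=2}^m\int_{f_i}^D\log\Big(1-\frac r\rho\Big)d\rho.\tag{8}$$

Then $\Lambda'(r)$ is the logarithm of the left side of (5) divided by the right side. With $y=1/(D-r)$, it has the sign of

$$1-(D-a)y-\prod_i\big(1-(D-f_i)y\big).$$

This function is strictly concave on $[0,1/(D-a)]$. It starts at zero with slope $d>0$ and ends negative. So $\Lambda$ has a unique critical point $r^*$, which is its maximum. The sign of $r^*$ is that of $a-\mu$: for $a>0$ we have $\Lambda'(0)=\log(a/\mu)$, and for $a=0$ we have $r^*<0$.

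Take the independence table with total $D-r^*$ and margins $f_i-r^*$, and add $r^*$ to its all-words cell. By (5), the result $x^*$ is a table with count $a$. On its support, $\log(x_v^*/e_v)$ is affine in $v$ and the query indicator. Hence $\sum x_v\log(x_v^*/e_v)$ is the same for all tables $x$ in (1), and it evaluates to (6). Since $\sum x_v\log(x_v/x_v^*)\ge0$, the minimum is attained at $x^*$.

Integrating (8) gives the right side of (6) plus $r\Lambda'(r)$. Therefore

$$I(a)=\Lambda(r^*)=\max_{r<a}\Lambda(r).\tag{9}$$

## 5 The Proposed Contour Method

Call a function *admissible* if it has the form

$$N(r)=\exp\Big(-\int\log\Big(1-\frac r\rho\Big)\nu(d\rho)\Big)\prod_{j=1}^n\Big(1-\frac r{\sigma_j}\Big),$$

where:

- $0<\rho_0\le\rho_1<\sigma_1\le\dots\le\sigma_n$;
- $\nu$ is a positive measure on $[\rho_0,\rho_1]$ whose mass is an integer $b$ with $1\le b<n$;
- $\int\nu(d\rho)/(\rho-\rho_0)=\infty$.

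Since $b$ is an integer, $N$ is analytic off $[\rho_0,\rho_1]$. Let $\mathbb H$ be the open upper half-plane, and let $L=\log N$ on $\mathbb H\cup(-\infty,\rho_0)$, with $L(0)=0$.

### 5.1 The Path of Steepest Descent

**Lemma 1.** *Let $N$ be admissible.*

*(i) On $(-\infty,\rho_0)$, $L$ strictly decreases up to a point $r_0$, and is strictly increasing and convex after it.*

*(ii) The set $\Gamma=\{r\in\mathbb H:\operatorname{Im}L(r)=0\}$ is an arc from $r_0$ to a real point $\sigma>\rho_1$. Along it, $N$ strictly decreases.*

*Proof.* Let $\omega=\nu-\sum_j\delta_{\sigma_j}$, so that $L'(r)=\int\omega(d\rho)/(\rho-r)$. This is negative near $-\infty$ and tends to $+\infty$ at $\rho_0$. Let $r_0$ be a zero, and fix $c\in(\rho_1,\sigma_1)$. Partial fractions give

$$L'(r)=\frac{r-r_0}{c-r}\int\frac1{\rho-r}\cdot\frac{c-\rho}{\rho-r_0}\,\omega(d\rho).$$

The measure $\frac{c-\rho}{\rho-r_0}\omega(d\rho)$ is positive. This proves (i). It also shows that $L''(r_0)>0$ and that $L'\ne0$ in $\mathbb H$.

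For (ii), put $V(\rho)=\omega((-\infty,\rho])$. Integration by parts gives

$$\operatorname{Im}L(r)=h(r)\operatorname{Im}r,\qquad h(r)=\int\frac{V(\rho)\,d\rho}{|\rho-r|^2}.$$

The function $V$ is positive on $(\rho_0,\sigma_b)$, zero on $(\sigma_b,\sigma_{b+1})$, and negative afterwards. So the boundary value of $h$ is $L'$ on $(-\infty,\rho_0)$, is $+\infty$ on $[\rho_0,\sigma_b)$, and is $-\infty$ beyond $\sigma_{b+1}$.

If $\sigma_b<\sigma_{b+1}$, the boundary value decreases from $+\infty$ to $-\infty$ between them, and we let $\sigma$ be its zero. Otherwise let $\sigma=\sigma_b$. In both cases it is positive on $(r_0,\sigma)$ and negative outside $[r_0,\sigma]$.

Because $(\rho-\sigma)V(\rho)\le0$, the function $h(\sigma+se^{i\varphi})$ has negative derivative in $\cos\varphi$. It therefore has one zero on each upper semicircle of radius $s<\sigma-r_0$, and none on the others. By the implicit function theorem these zeros form a smooth arc. Its ends are $\sigma$ and $r_0$, the latter being the only zero on the closed semicircle of radius $\sigma-r_0$.

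On this arc $L$ is real and $L'\neq0$, so $L$ is monotone. It decreases because $L''(r_0)>0$ and the arc leaves $r_0$ vertically. ∎

Set $\gamma=\operatorname{sign}(r_0)\sqrt{-2L(r_0)}$. By Lemma 1, $L-L(r_0)$ omits $[0,\infty)$ on $\mathbb H$, so it has an analytic square root with values in $\mathbb H$. Define

$$w=\gamma+\sqrt{2(L-L(r_0))},\qquad\text{so that}\qquad w(w-2\gamma)=2L.\tag{10}$$

Then $w$ maps $\mathbb H$ into $\mathbb H$. On $(-\infty,\rho_0)$, the boundary value of the square root has the sign of $r-r_0$. Hence $w$ is negative on $(-\infty,0)$ and positive on $(0,\rho_0)$.

### 5.2 Comparison with the Gaussian Tail

**Lemma 2.** *Let $N$ be admissible. Let $R$ be analytic off $[\rho_0,\rho_1]$ and real on the rest of the real axis. Let $\psi$ be a primitive of $R(r)/r$ in $\mathbb H$ that is real on $(0,\rho_0)$.*

*(a) $S[N]\le\Phi(-\gamma)$.*

*(b) Suppose that $R(0)=1$, that $\operatorname{Im}\psi$ is bounded and equals $\pi$ on $(\rho_1,\infty)$, and that $\liminf(\operatorname{Im}\psi-\arg w)\ge0$ at each point of $(\rho_0,\rho_1)$. Then $S[NR]\ge\Phi(-\gamma)$.*

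*(c) If $R(0)=0$ and $\operatorname{Im}\psi\ge0$ in $\mathbb H$, then $S[NR]\ge0$.*

*Proof.* For $0<t<1$, let $r_t$ be the point of $\Gamma$ where $N=t$. Put $r_t=r_0$ if $t\ge N(r_0)$, and $r_t=\sigma$ if $t\le N(\sigma)$.

By conjugate symmetry, $\pi S[NR]=\operatorname{Im}\int N\,d\psi$ along a path in $\mathbb H$ from a point of $(0,\rho_0)$ to $\sigma$. Write $N=1+(N-1)$. The first part contributes $\operatorname{Im}\psi(\sigma)$. The function $(N-1)\psi'$ is analytic at $0$ and real on $(-\infty,\rho_0)$, so the second part may be integrated along $\Gamma$. There $N$ is real, and integration by parts gives

$$\pi S[NR]=\int_0^1\operatorname{Im}\psi(r_t)\,dt.\tag{11}$$

This proves (c).

For a standard Gaussian vector $\xi$ in the plane, $t=e^{-|\xi|^2/2}$ is uniform and independent of the direction of $\xi$. Conditioning on $t$ gives

$$\pi\Phi(-\gamma)=\int_0^1\arg\Big(\gamma+i\sqrt{(-2\log t-\gamma^2)_+}\Big)\,dt.\tag{12}$$

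For $N(\sigma)<t<N(r_0)$, the integrand is $\arg w(r_t)$. For $t>N(r_0)$, it is $\pi$ if $r_0<0$ and $0$ if $r_0>0$, which agrees with (11) whenever $R(0)=1$. For $t<N(\sigma)$, it lies in $[0,\pi]$.

We now use the maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points. It gives $\arg r\le\arg w$ in $\mathbb H$. Comparing (11) and (12) with $\psi=\log r$ proves (a). Under the assumptions of (b), it gives $\arg w\le\operatorname{Im}\psi$, and the same comparison proves (b). ∎

### 5.3 Sums of Bernoulli Variables

Let $C(t)=\log\mathrm Ee^{tX}$ and $J(a)=\sup_t(ta-C(t))$. Put $\tilde G(a)=\operatorname{sign}(a-\mu)\sqrt{2J(a)}$. Section 7 needs the following auxiliary fact.

**Lemma 3.** *If $X$ is a finite sum of independent Bernoulli variables, then $P(X>a)\le\Phi(-\tilde G(a))\le P(X\ge a)$ for every integer $a$.*

*Proof.* After removing constant summands, let the parameters be $p_1,\dots,p_n\in(0,1)$. At $a=0$ and $a=n$, use $P(X=a)=e^{-J(a)}\ge\Phi(-|\tilde G(a)|)$. For $0<a<n$, substitute $z=1/(1-r)$ and take

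$$N(r)=z^{-a}\,\mathrm Ez^X=(1-r)^{a-n}\prod_i\big(1-(1-p_i)r\big).$$

This function is admissible, with $\rho_0=\rho_1=1$ and $\gamma=\tilde G(a)$. The contour becomes a large counterclockwise circle in $z$, and $dr/r=dz/(z(z-1))$. Hence $S[N]=P(X>a)$ and $S[N/(1-r)]=P(X\ge a)$. Apply Lemma 2(a), and Lemma 2(b) with $\psi=\log(r/(1-r))$. ∎

## 6 Analysis of Conjunctive Queries

### 6.1 The Left Inequality

The case $a=f$ is trivial. If $d=0$, then $a$ is the smallest count, and it occurs exactly when the complements of the postings are disjoint. Only one table has this count, and

$$P(X=a)=\frac{\prod_i f_i!}{a!\,D!^{\,m-1}},\qquad e^{-I(a)}=\frac{\prod_i f_i^{f_i}}{a^aD^{(m-1)D}}.$$

The sequence $\log j!-j\log j$ is concave, each $f_i$ lies in $[a,D]$, and $\sum f_i=a+(m-1)D$. Hence $P(X=a)\ge e^{-I(a)}\ge\Phi(G(a))$, as required.

Otherwise $N=M_{a+1}$ is admissible, and Lemma 2(a) gives $P(X>a)\le\Phi(-\gamma)$. It remains to show that $\gamma\ge G(a)$. Splitting (8) into unit intervals yields

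$$\Lambda(r)=\int_0^1\big[L(s)-L(r+s)\big]\,ds.\tag{13}$$

Thus one unit of averaging links the two tests, however many words there are. From $\Lambda'(r^*)=0$ we get $L(r^*)=L(r^*+1)$, so $r^*<r_0<r^*+1$. There are three cases.

1. If $r^*\ge0$, then $L\le0$ on $[0,r^*+1]$. By (13), $I(a)\le-L(r_0)$, so $0\le G(a)\le\gamma$.
2. If $r^*<0\le r_0$, then $G(a)\le0\le\gamma$.
3. If $r_0<0$, convexity gives $L(s)-L(r_0+s)\ge-L(r_0)$ for $0\le s<1$. So $I(a)\ge\Lambda(r_0)\ge-L(r_0)$, and $G(a)\le\gamma<0$.

### 6.2 The Right Inequality

For two words, this inequality follows from the left one by negating a word. With more words that symmetry is lost, and a different argument is needed.

Theorem 2 covers $a\ge\mu$, and the smallest count is trivial. So assume $1\le a<\mu$ and $d\ge1$. Put $\kappa(\rho)=-\log(1-r/\rho)$ and

$$N(r)=Z(r)\exp\int_a^f\kappa(\rho)\,d\rho,\qquad R(r)=\Big(1-\frac ra\Big)^{-1/2}\Big(1-\frac rf\Big)^{-1/2}.$$

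This $N$ is admissible, and $L$, $\gamma$, $w$ now refer to it. We prove in turn the three inequalities

$$P(X\ge a)\ \ge\ S[NR]\ \ge\ \Phi(-\gamma)\ \ge\ \Phi(-G(a)).\tag{14}$$

**Spreading the poles.** We have $M_a=NRe^{\Delta}$, where $\Delta$ is the error of the trapezoid rule for $\kappa$. With $\{\rho\}$ denoting the fractional part,

$$\Delta(r)=\frac12\int_a^f\{\rho\}(1-\{\rho\})\,\kappa''(\rho)\,d\rho,\qquad\frac{\kappa''(\rho)}r=\frac{\partial}{\partial r}\Big[\frac1{\rho(\rho-r)}-\frac{\log(\rho-r)}{\rho^2}\Big].$$

The bracket has positive imaginary part in $\mathbb H$.

For $0\le\lambda\le1$ and $\tau>D$, the function $N_\lambda=(1-r/\tau)NRe^{\lambda\Delta}$ is admissible. Its measure is a mixture of those of $NR$ and $M_a$, with mass $f-a+1$, and it has $f-a+d+1$ zeros. By Lemma 2(c), $S[N_\lambda\kappa''(\rho)]\ge0$ for each $\rho\in[a,f]$. Hence $\frac{d}{d\lambda}S[N_\lambda]=S[N_\lambda\Delta]\ge0$. Letting $\tau\to\infty$ gives $S[M_a]\ge S[NR]$.

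**Comparing arguments.** A primitive of $R(r)/r$ is

$$\psi=\log\frac{1-q}{1+q},\qquad q=\sqrt{\frac{1-r/a}{1-r/f}}.$$

Its imaginary part lies in $(0,\pi)$ on $\mathbb H$. The boundary value is $0$ on $(0,a)$ and $\pi$ on $(f,\infty)$. At $r\in(a,f)$ it is $2\arctan\sqrt z$, where

$$z=\frac{f(r-a)}{a(f-r)}.$$

At such a point $L$ extends continuously, with $\operatorname{Im}L=\pi(r-a)>0$. Both factors in (10) lie in $\mathbb H$, so $\arg w\le\arg L$ nearby. To apply Lemma 2(b), it suffices to show that $\arg L\le2\arctan\sqrt z$. Taking cotangents, this says

$$\frac{\operatorname{Re}L(r)}{r-a}\ge\frac\pi2\cdot\frac{1-z}{\sqrt z}.\tag{15}$$

The zeros $j$ of $Z$, counted with multiplicity, satisfy

$$\sum\frac1j\le\sum_{i\ge2}\log\frac D{f_i}=\log\frac f\mu\le\log\frac fa.$$

Also $\log(1-r/j)\ge(f/j)\log(1-r/f)$, by concavity. Therefore

$$\operatorname{Re}L(r)\ge-\int_a^f\log\Big|1-\frac r\rho\Big|\,d\rho+f\log\frac fa\,\log\Big(1-\frac rf\Big).\tag{16}$$

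The number of words has dropped out. Appendix A deduces (15) from (16).

**Comparing the roots.** For $r<0$, the function $\log(1-r/\rho)$ decreases in $\rho$. Comparing the sums in $\log Z$ with the integrals in (8) gives $-L(r)\ge\Lambda(r)$. At $r=r^*<0$, this gives $L(r^*)\le-I(a)<0$. Hence $r_0<0$ and $\gamma\le G(a)$.

This proves (14), and with it Theorem 1. ∎

## 7 Extension to Boolean Queries

Let $K(t)=\max_a(ta-I(a))$. For a read-once query, we show that $X$ is a Bernoulli sum and that

$$K(t)\le C(t)\le K(t)+g|t|\qquad\text{for all real }t.\tag{17}$$

By Legendre duality, (17) is equivalent to

$$\min_{|a'-a|\le g}I(a')\le J(a)\le I(a).\tag{18}$$

These facts imply Theorem 2. For $a\ge\mu$, (18) gives $\tilde G(a)\le G(a)\le\tilde G(a+g)$, and Lemma 3 gives (4). For integers $a<\mu$, both p-values in (2) are at least $1/2$, again by Lemma 3. The bounds on the critical counts follow.

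### 7.1 Joining Two Subqueries

Evaluate each operator two operands at a time, starting from an operand that is not a word whenever there is one. Each step joins subqueries $F_1,F_2$ on disjoint words, and

$$g=\max(g_1,1)+g_2,$$

where a single word has no groups. We use induction over these steps, for all $D$ and all frequencies at once. A single word satisfies (17). Negation preserves all the claims, so we need only treat $F=F_1\wedge F_2$. Subscripts 1 and 2 refer to the subqueries.

First,

$$I(a)=\min_{y_1,y_2}\big[I_1(y_1)+I_2(y_2)+\mathrm{LLR}(a;y_1,y_2)\big].\tag{19}$$

Indeed, the divergence in (1) is the sum of the divergences of the two marginal tables, plus $D$ times the mutual information between the two blocks of words. That information is at least the information between the bits $F_1$ and $F_2$. Equality holds when the blocks are coupled only through these bits.

Second, a margin of a $2\times2$ table can be moved from $y$ to any $y'\in[0,D]$ by randomly flipping the corresponding bit in one direction. This does not increase LLR, and it changes the cell $a$ by an amount between $0$ and $y'-y$. We call this *moving a margin*.

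Third, the result sets $A_1,A_2$ are independent, and their laws are invariant under permutations of the documents. If $\pi_j^{(i)}$ is the probability that $A_i$ contains $j$ given documents, then

$$\mathrm E(1+y)^{X_i}=\sum_j\binom Dj\pi_j^{(i)}y^j,\qquad\mathrm E(1+y)^X=\sum_j\binom Dj\pi_j^{(1)}\pi_j^{(2)}y^j.$$

The Schur–Szegő theorem (Szegő, 1922) says that if the polynomials for $i=1,2$ have only negative real zeros, so does their composition on the right. Degrees below $D$ follow by taking limits. By induction, $X$ is distributed as a sum of $D$ independent Bernoulli variables, some possibly constant.

### 7.2 The Lower Bound

Let $p_i$ and $q_j$ be the Bernoulli parameters of $X_1$ and $X_2$. By permutation invariance,

$$e^{C(t)}=\frac1{D!}\operatorname{per}\big[1+(e^t-1)p_iq_j\big].$$

This positive matrix can be written as $[s_is_j'B_{ij}]$, where $s_i,s'_j>0$ and all row and column sums of $B$ equal $D$ (Sinkhorn, 1964). Such a matrix $B$ has permanent at least $D!$ (Egorychev, 1981; Falikman, 1981). So $C(t)\ge\sum\log s_i+\sum\log s_j'$.

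Let $P_0$ be the law of two independent pairs $(i,u)$ and $(j,v)$, with $i,j$ uniform, $u\sim\mathrm{Bernoulli}(p_i)$ and $v\sim\mathrm{Bernoulli}(q_j)$. Under $P_0$, the mean of $e^{tuv}/(s_is_j')$ is one. For any law $Q$ with uniform marginals for $i$ and $j$, Jensen's inequality therefore gives

$$C(t)\ge D\big(t\,\mathrm E_Q[uv]-\mathrm{KL}(Q\|P_0)\big).$$

Tilt the $p_i$ exponentially so that they sum to $y_1$, and the $q_j$ so that they sum to $y_2$, taking limits at extreme values. Couple the two pairs only through $(u,v)$, with $\mathrm E_Q[uv]=a/D$. Then

$$D\cdot\mathrm{KL}(Q\|P_0)=J_1(y_1)+J_2(y_2)+\mathrm{LLR}(a;y_1,y_2).$$

By induction $J_i\le I_i$, so (19) gives $C\ge K$.

### 7.3 The Upper Bound

Put $\theta=\max(g_1,1)$.

**Joining one word.** Suppose $F_2$ is a word of frequency $f$. We claim that $C(t)\le K(t)+\theta|t|$, so that an existing error does not grow.

The cases $f=0$ and $f=D$ are immediate. We may take $t>0$, since negating $F_1$ replaces $X$ by $f-X$. By symmetry, fix the word's postings to be $\{1,\dots,f\}$.

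Let $Q$ be the null law $P$ of $A_1$ tilted by $e^{tX}$, and let $b=\mathrm E_QX$. Then $C(t)=tb-\mathrm{KL}(Q\|P)$. Under $Q$, all documents above $f$ belong to $A_1$ with the same probability $x$. Set $\eta=b-fx$, so that $y:=\mathrm E_QX_1=Dx+\eta$.

Reveal $X_1$, and then the membership of documents $D,D-1,\dots,f+1$. Under $P$, document $n$ belongs to $A_1$ with conditional probability $|A_1\cap[1,n]|/n$. Under $Q$, this ratio has mean $x+\eta/n$. The chain rule and the joint convexity of the Bernoulli divergence $\mathrm{kl}$ give

$$\mathrm{KL}(Q\|P)\ge J_1(y)+\sum_{n=f+1}^D\mathrm{kl}\Big(x\,\Big\|\,x+\frac\eta n\Big).\tag{20}$$

By induction, some $y'\ge y-\theta$ has $I_1(y')\le J_1(y)$. By (19), it suffices to find $a\ge b-\theta$ for which $\mathrm{LLR}(a;y',f)$ is at most the sum in (20).

If $\eta\le\theta$, take $a=fy'/D$. Its LLR is zero, and $a\ge fx-(f/D)(\theta-\eta)\ge b-\theta$.

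If $\eta>\theta$, then $(\eta-\theta)/(n-1)\le\eta/n$ for $n>f$, because $\theta\ge1$ and $\eta\le f$. So the sum in (20) is at least

$$\int_f^D\mathrm{kl}\Big(x\,\Big\|\,x+\frac{\eta-\theta}s\Big)ds=\mathrm{LLR}(b-\theta;\,y-\theta,\,f).$$

To check this identity, write the right side as $\min_p\big[f\,\mathrm{kl}(\tfrac{b-\theta}f\|p)+(D-f)\,\mathrm{kl}(x\|p)\big]$ and differentiate in $D$. Moving the margin from $y-\theta$ up to $y'$ now gives the required $a$.

**Joining a general subquery.** Fix $t$. For integer $y$, let $C_y$ be the value of $C(t)$ when $F_2$ is replaced by a word of frequency $y$. For real $y\in[0,D]$, let

$$K_y=\max_{a,y_1}\big[ta-I_1(y_1)-\mathrm{LLR}(a;y_1,y)\big].$$

We have shown that $K_y\le C_y\le K_y+\theta|t|$ at the integers. Moving a margin shows that $K_y$ is $|t|$-Lipschitz in $y$.

The function $K_y$ is also concave. To see this, note that $e^{C_y}$ is the $y$th elementary symmetric mean of the numbers $1+(e^t-1)p_i$. So $C_y$ is a concave sequence, by Newton's inequalities. Now multiply $D$, $y$ and all frequencies by an integer $n$. This multiplies $K_y$ by $n$, while the error bound $\theta|t|$ stays fixed. Hence $K_y$ is within $\theta|t|/n$ of a concave sequence on the grid of spacing $1/n$. Let $n\to\infty$.

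Tilt the law of $X_2$ by $e^{K_{X_2}}$, and let $y$ be the tilted mean. The divergence of the tilted law from the null is at least $J_2(y)$. By concavity,

$$C(t)\le\theta|t|+\log\mathrm Ee^{K_{X_2}}\le\theta|t|+K_y-J_2(y).$$

By induction, some $y'$ within $g_2$ of $y$ has $I_2(y')\le J_2(y)$. Therefore

$$C(t)\le(\theta+g_2)|t|+K_{y'}-I_2(y')\le g|t|+K(t).$$

This proves (17), and with it Theorem 2. ∎

### 7.4 When Will $G^2$ Be Off by More?

Take the OR of $g$ conjunctions, each with $\ell=g+1$ words. Give every word frequency $n$, and let $D=(g+1)n$. We keep $g$ fixed and let $n\to\infty$.

The largest count is $gn$. It occurs when the postings coincide within groups and are disjoint between groups. The corresponding table has $n$ documents in each of $g+1$ *special* cells: the empty cell, and one cell for each group. By Stirling's formula,

$$P(X=gn)=\frac{D!}{n!^{\,g+1}}\binom Dn^{-g\ell}=e^{-I(gn)}\,\Theta\big(n^{g^2/2}\big).\tag{21}$$

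Let $c=\lceil g/2\rceil-1$, and consider any table with count $gn-c$. Write $|v|$ for the number of words in cell $v$, and $F(v)\in\{0,1\}$ for the value of the query. Then

$$\sum_v x_v\big(|v|-\ell F(v)\big)=\ell c.$$

The coefficient of $x_v$ is zero in the special cells and at least one elsewhere. So the other cells hold at most $\ell c$ documents in total, and the margins force each special cell to hold $n+O(1)$.

Given the margins, the divergence in (1) equals $\sum x_v\log(x_v/D)$ plus a constant. It follows that $I(gn-c)\ge I(gn)-\ell c\log n-O(1)$. Since $G(gn-c)$ is positive and of order $\sqrt n$,

$$\Phi(-G(gn-c))=e^{-I(gn)}\,O\big(n^{\ell c-1/2}\big).\tag{22}$$

Here $\ell c\le(g^2-1)/2$. For large $n$ we can therefore choose $\alpha<1/2$ strictly between (22) and (21). Then $a_G\le gn-c$, while no attainable count passes the exact test, so $a_{\rm ex}=gn+1$. This proves Theorem 3. ∎

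## 8 Conclusion

For a conjunction of any length, subtracting one from the observed count makes the one-sided $G^2$ test valid at every level, under mutual independence with fixed margins. The corrected test asks for at most one more document than the exact test. It needs only one scalar equation, and it applies equally to sketches.

For read-once queries with $g$ groups and levels below $1/2$, the worst difference in critical counts lies between $\lceil g/2\rceil$ and $g+1$, however many words there are. We have not determined its exact value. In particular, for mixed AND/OR queries with one group we prove a bound of two documents, and do not know whether one suffices. Queries that repeat a word are not covered.

## A An Elementary Inequality

We deduce (15) from (16). By scaling, take $f=1$. Put

$$x=r-a,\quad y=1-r,\quad b=1-a,\quad A=\log(1/a),\quad B=\log(1/y).$$

Then $x=ayz$ and $rb=ay(1+z)=x(1+1/z)$. The right side of (16) equals

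$$-x\log x+aA+yB-AB=-x\log z+rb-(A-b)(B-r).$$

For $0<s<1$ we have

$$0\le-\log(1-s)-s\le s\sqrt{\frac s{3(1-s)}},$$

as one sees by differentiating and using the AM–GM inequality. Applying this at $s=b$ and $s=r$ gives $(A-b)(B-r)\le rb\sqrt{1+z}/3$. So it suffices to prove

$$\Big(1+\frac1z\Big)\Big(1-\frac{\sqrt{1+z}}3\Big)-\log z\ \ge\ \frac\pi2\cdot\frac{1-z}{\sqrt z}.\tag{23}$$

Suppose $z=s^2\le1$. The left side of (23) is at least $1/(2s^2)+2(1-s)$, which is at least $2\sqrt{1-s}/s$. This is at least the right side, because $(1+s)\sqrt{1-s}\le4\sqrt6/9<4/\pi$.

Suppose $z\ge1$. Then $\log z\le(z-1)/\sqrt z$. The product in (23) is nonnegative for $z\le8$. For $z>8$, its absolute value is

$$\frac{z+1}z\cdot\frac{z-8}{3(\sqrt{1+z}+3)}\le\frac{z-1}{3\sqrt z}.$$

Since $4/3<\pi/2$, (23) follows. ∎
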